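# Optimizing Saturating Networks with Uniform Invariance Is as Hard as SAT

Claude

*Autonomous unpublished manuscript*

## Abstract

Midpoint integration and geodesic correction make natural gradient invariant to second order, with constants that depend on the parameterization. We ask whether any efficient optimizer can remove this dependence. We consider feed-forward networks with a smooth saturating activation that properly embed their trainable parameters in output space. Suppose a polynomial-time randomized optimizer changes its predictions by at most $\varepsilon$ whenever such a network is reparameterized. We prove that, unless $\mathsf{NP}=\mathsf{RP}$, it moves the predictions by at most $3\varepsilon$ in expectation on every such network padded with two zero outputs per parameter. The optimizer may read the network's description and need not approximate any particular trajectory. Conversely, if $\mathsf{NP}=\mathsf{RP}$, a natural gradient step for squared loss can be made invariant to exponential accuracy in polynomial time. The hard parameterizations are exponentially distorted. For black-box optimizers and one parameter, we show unconditionally that the cost of invariance is the square root of the distortion, up to logarithmic factors.

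## 1 Introduction

One family of probabilistic models can be parameterized in many ways, and the progress of gradient descent depends on the choice. Natural gradient (Amari, 1998) is designed to remove this dependence. It succeeds in continuous time, but two runs with a finite step size in different coordinates generally end at different models.

Song, Song and Ermon (2018) measure this defect by the rate at which a method approaches an exactly invariant solution as the step size $h$ tends to zero. Their midpoint and geodesic-corrected updates have error $O(h^2)$, compared with $O(h)$ for the usual update. The implied constants involve derivatives of the parameterization, so the step size at which a method becomes nearly invariant still depends on the coordinates. The strongest improvement would be a guarantee that holds for all parameterizations at once. The two invariant solutions they study, the flow and the exponential map, appear expensive to compute. But an optimizer is free to aim at some other invariant solution, or to inspect the network and undo a bad parameterization.

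In this paper, we show that these freedoms do not help in the worst case. On the regular saturating networks defined below, a polynomial-time optimizer has worst-case invariance error at least one third of the distance it travels on any zero-padded instance, unless $\mathsf{NP}=\mathsf{RP}$. In particular, an exactly invariant one never moves on these instances. The complexity assumption is necessary, because an $\mathsf{NP}$ oracle suffices to compute an invariant step.

The proof uses a curve with three near-crossings. A parameterization can hide a long loop of a curve in a tiny interval whose address is the satisfying assignment of a circuit. An efficient optimizer must ignore such a loop, and by invariance it must also ignore the loop when it is visible. We show that inserting two loops and deleting a third replaces a whole segment of the model by a detour. The optimizer would then have to return a prediction that the model can no longer make.

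## 2 Preliminaries

### 2.1 Networks and Reparameterizations

Fix a $C^\infty$ activation $\sigma$, computable to $k$ bits in polynomial time, such that

$$\sigma=0\text{ on }(-\infty,0],\quad \sigma=1\text{ on }[1,\infty),\quad \sigma'>0\text{ on }(0,1),\quad \sigma(s)=s\text{ on }[\tfrac14,\tfrac34].$$

This is a hard sigmoid with rounded corners. We also write $\bar\sigma(s)=1-\sigma(-s)$, which rises from $0$ to $1$ on $[-1,0]$.

A *network* $f:\mathbb R^n\to\mathbb R^o$ maps trainable parameters $\theta$ to predictions. Each hidden unit applies $\sigma$ to an affine combination of $\theta$ and earlier units. Each output is an affine combination of $\theta$ and the hidden units. The coefficients are frozen rational numbers, and $|f|$ is the bit length of the description.

Networks are closed under composition and rational linear combinations. Each is a linear map plus a bounded function. The bound and the Lipschitz constant are at most $2^{\mathrm{poly}(|f|)}$, and the network can be evaluated to $k$ bits in polynomial time.

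For a rational label $t$, the loss $L(\theta)=\frac12\|f(\theta)-t\|^2$ corresponds to the model $\mathcal N(f(\theta),I)$, whose Fisher metric is $g=Df^\top Df$. The *distortion* of $f$ is

$$\kappa(f)=\frac{\sup_\theta\lambda_{\max}(g(\theta))}{\inf_\theta\lambda_{\min}(g(\theta))}.$$

We call $f$ *regular* if it is injective, $\kappa(f)<\infty$, and $\|f(\theta)\|\to\infty$ as $\|\theta\|\to\infty$. Its image $\mathcal M$ is then a closed submanifold with a complete Fisher metric.

Training starts at $\theta=0$. Two regular networks $f_1,f_2$ are *equivalent* if $f_2=f_1\circ\phi$ as functions, for some diffeomorphism $\phi$ of $\mathbb R^n$ with $\phi(0)=0$.

We write $f\oplus0$ for $f$ with $2n$ additional outputs that are identically zero, and we pad labels in the same way. Padding changes neither $L$ nor $g$, so it has no effect on natural gradient or its corrections.

### 2.2 Optimizers and Uniform Invariance

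An *optimizer* is a randomized algorithm that receives $(f,t)$ and returns a vector $\hat\theta$ in binary. It may perform one step or an entire training run. Its final prediction is $Y(f,t)=f(\hat\theta)$.

The optimizer is *$\varepsilon$-invariant* if

$$\big|\mathbb E\,\psi(Y(f_1,t))-\mathbb E\,\psi(Y(f_2,t))\big|\le\varepsilon \tag{1}$$

for all equivalent regular $f_1,f_2$, all labels $t$, and all bounded 1-Lipschitz functions $\psi$.

For a deterministic optimizer, (1) says that the two predictions are within distance $\varepsilon$. For a randomized one, it constrains only their laws. Euclidean distance between predictions is at most their Fisher distance. Hence (1) holds whenever the optimizer's expected Fisher distance to some exactly invariant solution is at most $\varepsilon/2$ on all inputs.

### 2.3 Isolating a Satisfying Assignment

We use the theorem of Valiant and Vazirani (1986). Given a Boolean circuit $F$ with $m$ inputs, one can sample in polynomial time a circuit on the same inputs whose satisfying assignments all satisfy $F$. If $F$ is satisfiable, the new circuit has exactly one satisfying assignment with probability $\Omega(1/m)$.

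## 3 Hardness of Uniform Invariance

### 3.1 Three Loops

We first work with curves $C(s)=(\rho(s),u(s),w(s))$ in $\mathbb R^3$. Fix integers $J\ge8$ and $m\ge1$, and set

$$\delta=2^{-m-3},\qquad(\beta_1,\beta_2,\beta_3)=(3,\,2J-1,\,5),\qquad(\ell_1,\ell_2,\ell_3)=(J,\,J,\,2J).$$

Loop $j$ will have parameter length $\ell_j$. Its position $r_j$ is one of the $2^m$ numbers

$$r_j(x)=\beta_j+3\delta+\sum_{k=1}^m2^{-k}x_k,\qquad x\in\{0,1\}^m. \tag{2}$$

For each $j$, the *cells* $[r_j(x),r_j(x)+\delta]$ are disjoint and lie in $(\beta_j,\beta_j+1)$. Given any three positions $r_1,r_2,r_3$, define eight hidden units

$$U_j=\sigma(s-r_j),\qquad V_j=\bar\sigma(s-\ell_j-r_j-\delta),\qquad Z_i=\sigma(s-iJ-1),$$

where $j\in\{1,2,3\}$ and $i\in\{1,2\}$. Define four curves by

$$\begin{aligned}
C_0&=(s,\ 0,\ 0),\\
C_1&=(s-JZ_1,\ \ U_1-2Z_1+V_1,\ \ U_3-Z_1),\\
C_2&=C_1+(-JZ_2,\ \ -U_2+2Z_2-V_2,\ \ V_3-Z_2),\\
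C_3&=(s,\ \ U_1-\bar\sigma(s+J-r_2-\delta),\ \ 0).
\end{aligned}$$

The curve $C_1$ is the line $C_0$ with one loop, and $C_2$ adds a second loop. Cutting a different loop out of $C_2$ leaves the detour $C_3$, which has $u=1$ throughout $5\le s\le J-2$. To state this precisely, put

$$(B_1,G_1)=(C_0,C_1),\qquad(B_2,G_2)=(C_1,C_2),\qquad(B_3,G_3)=(C_3,C_2),$$

and reparameterize $G_j$ with a single residual unit:

$$H_j(s)=G_j\Big(s+\ell_j\,\sigma\big((s-r_j)/\delta\big)\Big). \tag{3}$$

**Proposition 1.** *For every choice of positions, the following hold, with constants depending only on $J$ and $\sigma$.*

1. *All $C_i$ and $H_j$ are regular networks. They equal $C_0$ on $(-\infty,3]$ and have $\rho(s)>0$ for $s>0$.*
2. *The speeds $\|C_i'\|$ are bounded above and below by positive constants. The speeds $\|H_j'\|$ lie between a positive constant and $O(2^m)$.*
3. *$H_j$ is equivalent to $G_j$ and equals $B_j$ outside $[r_j,r_j+\delta]$. The curve $B_j$ does not depend on $r_j$.*

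*Proof.* See Appendix A.1.

### 3.2 Hiding a Loop in a Network

Part 3 allows us to build $H_j$ without knowing $r_j$. A circuit that recognizes the position is enough.

**Proposition 2.** *Given $j$, the two positions other than $r_j$, and a Boolean circuit $F$ with $m$ inputs, one can construct in polynomial time a network $C^F:\mathbb R\to\mathbb R^3$ with the following properties. If $F$ is unsatisfiable, then $C^F=B_j$. If $x^*$ is the only satisfying assignment of $F$, then $C^F=H_j$ with $r_j=r_j(x^*)$. Both identities are exact on all of $\mathbb R$.*

*Proof.* See Appendix A.2.

### 3.3 Hardness Theorem

Applying these curves to every parameter of an arbitrary regular network gives the main result.

**Theorem 1.** *Let $\varepsilon,\gamma\ge0$. Consider an $\varepsilon$-invariant optimizer that runs in time $\kappa(f)^\gamma\,\mathrm{poly}(|f|,|t|)$ on regular inputs. Suppose that for at least one regular $f$ and one label $t$,*

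$$\mathbb E\,\big\|Y(f\oplus0,\,t\oplus0)-(f(0),0)\big\|>3\varepsilon. \tag{4}$$

*Then satisfiability of Boolean circuits $F$ with $m$ inputs can be decided with one-sided error in time $4^{\gamma m}\,\mathrm{poly}(|F|)$. In particular, $\gamma=0$ implies $\mathsf{NP}=\mathsf{RP}$, and any $\gamma<1/2$ refutes the randomized strong exponential time hypothesis.*

*Proof.* See Appendix A.3.

The threshold in (4) is tight up to a constant factor. Any optimizer becomes $\varepsilon$-invariant if it returns the initial point whenever its result would move the prediction by more than $\varepsilon/2$.

Every model used in the reduction also has a parameterization whose distortion and derivatives of each order are bounded independently of $m$. The exponential distortion enters only through (3).

For a concrete consequence, consider the *line problem* $f(\theta)=(\theta,0,0)$, $t=(1,0,0)$. Its natural gradient flow reaches $\theta=1-e^{-T}$ at time $T$.

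**Corollary 1.** *Assume $\mathsf{NP}\ne\mathsf{RP}$. For each $h$, let $\mathcal A_h$ be a polynomial-time $\varepsilon_h$-invariant optimizer, where the polynomial may depend on $h$. If its output on the line problem converges in probability to $1-e^{-T}$ as $h\to0$, then*

$$\liminf_{h\to0}\varepsilon_h\ge(1-e^{-T})/3.$$

*Proof.* By Theorem 1, the expected displacement is at most $3\varepsilon_h$. Apply Fatou's lemma. ∎

Under this assumption, an efficient discretization of the flow has no positive order of invariance uniformly over regular networks, whatever its order in each fixed parameterization.

## 4 An Invariant Step from an NP Oracle

For the converse, we step toward the label in output space and project back onto the model. A small perturbation breaks ties. Let $y_0=f(0)$, let $\xi$ be uniform on $[0,1]^o$, and set

$$z=y_0+h(t-y_0)+h^2\xi,\qquad Y^*=\operatorname*{argmin}_{y\in\mathcal M}\|y-z\|. \tag{5}$$

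The law of $Y^*$ depends on $f$ only through $\mathcal M$ and $y_0$, so it is exactly invariant.

**Theorem 2.** *Let $f$ be regular and $h\in(0,1]$ rational. The point $Y^*$ is almost surely unique, and for fixed $f,t$,*

$$Y^*=f\big(-h\,g(0)^{-1}\nabla L(0)\big)+O(h^2).$$

*A randomized algorithm with an $\mathsf{NP}$ oracle returns $\hat\theta$ with $\mathbb E\|f(\hat\theta)-Y^*\|\le\varepsilon/2$, in time polynomial in $\log(1/\varepsilon)$ and the bit lengths of $f,t,h$. It is therefore $\varepsilon$-invariant. If $\mathsf{NP}=\mathsf{RP}$, the oracle can be removed.*

*Proof.* See Appendix A.4.

With $h=1/2$ and $\varepsilon=1/10$, this optimizer satisfies (4) on the line problem. Together with Theorem 1, this gives an equivalence.

**Corollary 2.** *There exist $\varepsilon\ge0$ and a polynomial-time $\varepsilon$-invariant optimizer satisfying (4) on some regular instance if and only if $\mathsf{NP}=\mathsf{RP}$.*

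## 5 Black-Box Optimizers

Practical methods access a network through its values and derivatives. A *black-box optimizer* makes at most $N$ adaptive queries, each returning the value and all derivatives of $f$ at one point. Its other computation is unrestricted. This covers midpoint integration and geodesic corrections of every order.

For these optimizers no complexity assumption is needed. In the two problems below the initial distance to the label is $1$, and we call $1-\mathbb E\|Y-t\|$ the *progress*.

**Theorem 3.** *For each rational $\eta\in(0,1/2]$ there is a constant $c_\eta$ such that the following hold for all $\kappa\ge1$.*

**(a)** *Suppose an $N$-query optimizer satisfies (1) on regular networks $\mathbb R\to\mathbb R^3$ with $f(0)=0$ and $\kappa(f)\le\kappa$, for the label $(1,0,0)$. Its progress on the line problem is at most*

$$2\varepsilon+\eta+c_\eta(N+1)\,\kappa^{-1/2}.$$

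**(b)** *On the class in (a), some optimizer with $O(\eta^{-2}\sqrt\kappa\,\log^2(\kappa/\eta))$ queries satisfies (1) with $\varepsilon=6\eta$ and makes progress at least $1-3\eta$ on the line problem.*

**(c)** *Suppose an $N$-query optimizer satisfies (1) on networks that are diffeomorphisms of $\mathbb R^2$ with $f(0)=(0,1)$ and $\kappa(f)\le\kappa$, for the label $0$. Its progress on $f(\theta)=\theta+(0,1)$ is at most*

$$\varepsilon+\eta+c_\eta(N+1)\,\kappa^{-1/12}.$$

*Proof.* See Appendix A.5.

Parts (a) and (b) show that, for one parameter and small fixed error, the cost of invariance is $\sqrt\kappa$ up to logarithmic factors. A method with $O(1/h)$ queries therefore needs $h=O(\kappa^{-1/2})$ before its invariance error can be small compared with constant progress. Raising its order does not change this threshold.

The curves $C_1$ and $C_2$ come close to touching themselves. Part (c) shows that, for black-box optimizers, a cost polynomial in $\kappa$ remains without such models. There, invariance is required only among parameterizations of the flat two-dimensional Gaussian location family.

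## 6 Related Work

The closest work is that of Song, Song and Ermon (2018), who introduced the order of invariance. Martens (2020) and Luk and Grosse (2018) also discuss the gap between finite steps and invariant updates, and Liu and Zhang (2026) develop higher-order corrections for Levenberg–Marquardt. These analyses concern a given parameterization and are consistent with our results.

Thomas, Dann and Brunskill (2017) prove, under a non-collinearity condition, that no nontrivial learning rule makes the second-order Taylor expansions of its updates agree across certain representations. As they point out, exact invariance does not imply that property. They describe exactly invariant rules as tending to be computationally impractical. Theorem 1 proves a worst-case version of this observation and extends it to approximate invariance.

Other hardness results prescribe what must be computed. Kawamura (2010) shows that solving Lipschitz differential equations is polynomial-space complete. Bhattacharjee, Campbell and Shome (2026) show that finding a natural gradient direction, or a nearly optimal step length under a KL budget, is NP-hard for succinctly described distributions. In our setting the Fisher matrix is a product of explicit Jacobians, and no target is prescribed. The optimizer need only move on one instance and behave consistently on equivalent ones.

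Theorem 1 resembles the complexity analogues of Rice's theorem studied by Borchert and Stephan (2000) and Impagliazzo et al. (2017). Using a satisfiability instance to control a local change in a function is standard in that literature. The new ingredient is the chain of three loops, which converts any displacement larger than $3\varepsilon$ into sensitivity to such a change.

We also use bit extraction by networks (Bartlett, Maiorov and Meir, 1998), projection as a retraction (Absil and Malick, 2012), and the convex potential of the nearest-point map (Asplund, 1969). Theorem 3(c) adapts the hidden-path method of Hirsch, Papadimitriou and Vavasis (1989) to diffeomorphisms.

## 7 Conclusion

For regular networks with a smooth saturating activation and squared loss, we have shown the following.

- Unless $\mathsf{NP}=\mathsf{RP}$, a polynomial-time $\varepsilon$-invariant optimizer moves at most $3\varepsilon$ in expectation on every zero-padded instance.
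- If $\mathsf{NP}=\mathsf{RP}$, a step that agrees with natural gradient to first order can be made invariant to exponential accuracy in polynomial time.
- For black-box optimizers, one parameter and small fixed error, the cost is $\widetilde\Theta(\sqrt\kappa)$ queries. With two parameters, a power of $\kappa$ is necessary even for a single flat model.

These are worst-case results. The reduction uses frozen weights and exact saturation, so it does not cover analytic activations or describe typical architectures. It remains open whether similar hardness holds for logistic networks, and whether Theorem 3(c) has an analogue for optimizers that read the network's description.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

As $s$ increases, the eight units rise from $0$ to $1$ one at a time, in the order

$$U_1,\ U_3,\ Z_1,\ V_1,\ U_2,\ Z_2,\ V_3,\ V_2.$$

Put $q=r_2-J\in(J-1,J)$. The curve $C_2$ consists of three forward strands joined by two returns.

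| Piece | Range of $s$ | $\rho$ | $u$ | $w$ |
|---|---|---|---|---|
| Strand I | $(-\infty,J+1]$ | $s$ | $\sigma(\rho-r_1)$ | $\sigma(\rho-r_3)$ |
| Return 1 | $(J+1,J+2)$ | $s-JZ_1$ | $1-2Z_1$ | $1-Z_1$ |
| Strand II | $[J+2,2J+1]$ | $s-J$ | $-\sigma(r_1+\delta-\rho)-\sigma(\rho-q)$ | $0$ |
| Return 2 | $(2J+1,2J+2)$ | $s-J-JZ_2$ | $2Z_2-1$ | $-Z_2$ |
| Strand III | $[2J+2,\infty)$ | $s-2J$ | $\sigma(q+\delta-\rho)$ | $-\sigma(r_3+\delta-\rho)$ |

The curve $C_1$ consists of strand I, return 1, and strand II continued to infinity without the term $\sigma(\rho-q)$.

*Injectivity.* On a strand, $w\ne0$ implies $u=1$. On a return, $w\ne0$ and $u<1$. So returns do not meet strands. The two returns have opposite signs of $w$, and $w'<0$ on each, so they are disjoint and individually injective.

Each strand is a graph over $\rho$. By the signs in the table, two strands could meet only in the following ways.

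- Strands I and II would need $u=0$, hence $\rho\le r_1$ and $\rho\ge r_1+\delta$.
- Strands II and III would need $u=0$, hence $\rho\le q$ and $\rho\ge q+\delta$.
- Strands I and III would need $w=0$, hence $\rho\le r_3$ and $\rho\ge r_3+\delta$.

All three are impossible. Thus $C_1$ and $C_2$ are injective, as are the graphs $C_0$ and $C_3$.

*Regularity.* On strands, $\rho'=1$. The closed returns are compact immersed arcs that do not depend on $m$ or the positions. This gives a uniform lower bound on the speed. The upper bound follows from the formulas.

The difference $\rho(s)-s$ is bounded, so the curves are proper. On both returns $\rho>1$, and therefore $\rho>0$ for all $s>0$. Every unit vanishes for $s\le3$.

The inner map in (3) is a diffeomorphism that fixes $(-\infty,3]$ pointwise and has derivative between $1$ and $O(2^m)$. This proves parts 1 and 2 and the equivalence in part 3.

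*Cutting the loops.* The table gives

$$G_j(s)=B_j(s)\quad(s\le r_j),\qquad G_j(s+\ell_j)=B_j(s)\quad(s\ge r_j+\delta).$$

For $j=1,2,3$, the two sides of the second identity equal $(s,0,0)$, $(s-J,0,0)$ and $(s,\sigma(q+\delta-s),0)$, respectively. Hence $H_j=B_j$ outside the cell.

Finally, $C_0$ involves no position, $C_1$ involves only $r_1,r_3$, and $C_3$ involves only $r_1,r_2$. ∎

### A.2 Proof of Proposition 2

For $k=1,\dots,m$, define functions of $s$ recursively by

$$d_k=s-\beta_j-\sum_{i<k}2^{-i}x_i-2^{-k},\qquad x_k=\sigma(d_k/\delta),$$

$$b_k=\sigma(d_k/\delta+1)-\sigma(d_k/\delta-1).$$

The flag $b_k$ lies in $[0,1]$. It equals $1$ whenever $x_k\notin\{0,1\}$, and it vanishes if $d_k\le-\delta$ or $d_k\ge2\delta$.

Write $F$ with NAND gates and replace each gate by $(a,b)\mapsto\sigma(2-a-b)$. The resulting network $\tilde F$ takes values in $[0,1]$ and agrees with $F$ on Boolean inputs. Set

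$$\chi(s)=\sigma\Big(\tilde F(x_1,\dots,x_m)-\sum_kb_k\Big).$$

This function has two properties.

(i) If $\chi(s)>0$, then $x(s)$ is Boolean and satisfies $F$. Indeed, every $b_k$ must be less than $1$, and $\tilde F$ must be positive.

(ii) If $x^*$ satisfies $F$ and $s$ lies in the cell of $x^*$, then $x(s)=x^*$ and $\chi(s)=1$. Indeed, induction on $k$ gives $d_k\ge3\delta$ when $x_k^*=1$, and $d_k\le-4\delta$ when $x_k^*=0$.

The position $r_j$ enters $H_j$ only affinely, in the biases of hidden units. We may therefore substitute the expression (2), evaluated at $x(s)$, and obtain a network

$$X(s)=H_j\big(s;\,r_j(x(s))\big)-B_j(s).$$

The terms linear in $s$ cancel, and each coordinate of $X$ has absolute value at most $5J$. Define, coordinatewise,

$$C^F=B_j+20J\Big[\sigma\Big(\chi-\tfrac12+\frac{X}{20J}\Big)-\sigma\big(\chi-\tfrac12\big)\Big].$$

The added term is zero if $\chi=0$ or $X=0$. It equals $X$ if $\chi=1$.

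If $F$ is unsatisfiable, (i) gives $\chi\equiv0$, so $C^F=B_j$. Suppose instead that $x^*$ is its only satisfying assignment. In the cell of $x^*$, (ii) gives $C^F=H_j$. Outside that cell, either $\chi=0$, or $x(s)=x^*$ by (i) and then $X=0$ by Proposition 1. In both cases $C^F=B_j=H_j$. ∎

### A.3 Proof of Theorem 1

Fix $f,t$ satisfying (4), and put $y_0=f(0)$. By increasing $\varepsilon$ slightly, we may assume it is rational. Every run below uses the label $t\oplus0$.

**Step 1: a test function.** For $(y,z)\in\mathbb R^o\times\mathbb R^{2n}$, let

$$\psi(y,z)=\max\Big\{0,\ \min\big\{\|y-y_0\|-\eta,\ \ R-\|y-y_0\|,\ \ R-\|z\|\big\}\Big\}.$$

This function is 1-Lipschitz and compactly supported. For a regular network $\tilde f$, write $v(\tilde f)=\mathbb E\,\psi(Y(\tilde f,t\oplus0))$.

As $\eta\downarrow0$ and $R\uparrow\infty$, the value $\psi(y,0)$ increases to $\|y-y_0\|$. By (4) and monotone convergence, we can fix positive rationals $\eta,R$ with

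$$v(f\oplus0)\ge3\varepsilon+3\eta. \tag{6}$$

Choose a rational $\alpha>0$ such that $\|f(\theta)-y_0\|\le\eta$ whenever $\|\theta\|_\infty\le5\alpha$. By properness, choose $J\ge8$ such that $\|f(\theta)-y_0\|\ge R$ whenever $\|\theta\|_\infty\ge(J-2)\alpha$. None of these constants depends on $m$.

**Step 2: lifting the curves.** For a curve $C$, set

$$\hat C(s)=C(s)-C(-s)-C_0(s)=(\hat\rho(s),\hat u(s),\hat w(s)).$$

If $C$ is one of the curves of Proposition 1, then $\hat C$ is odd and agrees with $C$ on $[-3,\infty)$. It is injective, because $\hat\rho(s)$ has the sign of $s$, and it obeys the same speed bounds as $C$. Applying scalar functions coordinatewise, define the network

$$f[C](\theta)=\Big(f\big(\alpha\hat\rho(\theta/\alpha)\big),\ \ R\,\hat u(\theta/\alpha),\ \ R\,\hat w(\theta/\alpha)\Big).$$

This is a product of $n$ regular curves followed by the fixed regular map $(\rho,u,w)\mapsto(f(\alpha\rho),Ru,Rw)$. Hence $f[C_i]$ and $f[H_j]$ are regular, with distortions $O(1)$ and $O(4^m)$ respectively.

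Extend the inner map of (3) oddly from $s\ge0$, rescale it by $\alpha$, and apply it in each coordinate. This shows that $f[H_j]$ is equivalent to $f[G_j]$. Also, $f[C_0]=f\oplus0$ as functions.

The function $\psi$ vanishes on the image of $f[C_3]$. To see this, write $f[C_3](\theta)=(f(\theta),z)$ and consider three cases.

- If $\|\theta\|_\infty\le5\alpha$, then $\|f(\theta)-y_0\|\le\eta$.
- If $5\alpha\le\|\theta\|_\infty\le(J-2)\alpha$, then some coordinate has $|\hat u|=1$, so $\|z\|\ge R$.
- If $\|\theta\|_\infty\ge(J-2)\alpha$, then $\|f(\theta)-y_0\|\ge R$.

**Step 3: one of the loops is detectable.** Fix a triple of positions. Let $I_i$ be the set of values of $v$ on all regular networks equivalent to $f[C_i]$. By invariance, each $I_i$ has diameter at most $\varepsilon$. By (6) and Step 2,

$$\inf I_0\ge2\varepsilon+3\eta,\qquad I_3=\{0\}.$$

Call an index $j$ *good* for the triple under the following conditions.

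- Index 1 is good if $\sup I_1\le2\varepsilon+2\eta$.
- Index 2 is good if $\inf I_1\ge\varepsilon+2\eta$ and $\sup I_2\le\varepsilon+\eta$.
- Index 3 is good if $\inf I_2\ge\eta$.

Every triple has a good index. If index 1 is not good, the diameter bound gives $\inf I_1\ge\varepsilon+2\eta$. If index 2 is not good either, then $\sup I_2>\varepsilon+\eta$, so $\inf I_2\ge\eta$.

Define the thresholds

$$\tau_1=2\varepsilon+\tfrac52\eta,\qquad\tau_2=\varepsilon+\tfrac32\eta,\qquad\tau_3=\tfrac12\eta.$$

When $j$ is good, the values of $v$ on networks equivalent to $f[B_j]$ and on networks equivalent to $f[G_j]$ lie on opposite sides of $\tau_j$, each at distance at least $\eta/2$. Which class lies above depends only on $j$.

For each $m$, some index is good with probability at least $1/3$ when the three positions are independent and uniform.

**Step 4: finding a unique satisfying assignment.** Suppose $F$ has exactly one satisfying assignment $x^*$. For each $j\in\{1,2,3\}$, run the following procedure.

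1. Draw a uniform mask $\mu\in\{0,1\}^m$. Independently, draw the two positions other than $r_j$ uniformly.
2. For each $k\le m$, form the circuit $F_k(x)=F(x\ \mathrm{xor}\ \mu)\wedge x_k$ and the network $f[C^{F_k}]$.
3. Estimate $v(f[C^{F_k}])$ with error less than $\eta/2$ and failure probability at most $1/(2m)$. By Hoeffding's inequality, $O(\log(2m))$ runs of the optimizer suffice.
4. Set $\hat x_k=1$ if the estimate lies on the side of $\tau_j$ belonging to $f[G_j]$, and $\hat x_k=0$ otherwise.
5. Accept if $\hat x\ \mathrm{xor}\ \mu$ satisfies $F$.

Let $x'=x^*\ \mathrm{xor}\ \mu$. Together with $r_j=r_j(x')$, the drawn positions form a uniform triple.

If $x'_k=0$, then $F_k$ is unsatisfiable and $C^{F_k}=B_j$. If $x'_k=1$, then $x'$ is its only satisfying assignment and $C^{F_k}=H_j$. The triple is the same for every $k$. So if $j$ is good and all estimates are accurate, then $\hat x=x'$. At least one of the three procedures therefore accepts with probability at least $1/6$.

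Each network has size $\mathrm{poly}(|F|)$ and distortion $O(4^m)$, so each run takes time $4^{\gamma m}\mathrm{poly}(|F|)$. Evaluating $\psi$ at the resulting prediction to constant accuracy needs only polynomially many bits of $\hat\theta$. This is because the composite function is $O(2^m)$-Lipschitz and vanishes outside a fixed bounded set.

**Step 5: general circuits.** Apply Step 4 to $O(m)$ independent Valiant–Vazirani samples. A sample with several satisfying assignments may produce a network that is not regular, so we stop any run that exceeds the time bound above. A satisfiable circuit is accepted with probability at least $1/2$. An unsatisfiable circuit is never accepted, since acceptance requires a verified assignment. ∎

### A.4 Proof of Theorem 2

*Consistency.* Near $y_0$, projection onto the closed submanifold $\mathcal M$ is smooth. Its derivative at $y_0$ is the tangent projector $Df\,g^{-1}Df^\top$. Since $\nabla L(0)=Df^\top(y_0-t)$, Taylor's formula gives the stated expansion.

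*Uniqueness.* Translate the output space so that $y_0=0$. The function

$$\Phi(z)=\sup_{y\in\mathcal M}\big(\langle y,z\rangle-\tfrac12\|y\|^2\big)=\tfrac12\|z\|^2-\tfrac12\operatorname{dist}(z,\mathcal M)^2$$

is finite and convex. Every nearest point to $z$ is a subgradient of $\Phi$ at $z$ and has norm at most $2\|z\|$. Since $\Phi$ is differentiable almost everywhere, $Y^*$ is almost surely unique.

*Stability.* Let $0<\tau\le h^2$, and suppose $y\in\mathcal M$ satisfies

$$\|y-z\|^2\le\operatorname{dist}(z,\mathcal M)^2+2\tau^2. \tag{7}$$

Then $\Phi(z')\ge\Phi(z)+\langle y,z'-z\rangle-\tau^2$ for all $z'$. Put $\Delta_i(z)=(\Phi(z+\tau e_i)-\Phi(z))/\tau$. Taking $z'=z\pm\tau e_i$ shows that both $y_i$ and $Y_i^*$ lie in the interval

$$[\Delta_i(z-\tau e_i)-\tau,\ \ \Delta_i(z)+\tau].$$

Let $b$ bound $\|z\|+1$ over the cube from which $z$ is drawn. Both difference quotients have absolute value at most $2b$. When their difference is integrated over $z_i$ in an interval of length $h^2$, everything cancels except two end intervals of length $\tau$. Consequently, for any measurable choice of $y$ satisfying (7),

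$$\mathbb E\|y-Y^*\|\le o\cdot(4b/h^2+2)\,\tau.$$

Choose $\tau$, of polynomial bit length, so that this is at most $\varepsilon/4$.

*Computation.* The network is a rational linear map plus a function bounded by $2^{\mathrm{poly}}$. Properness forces the linear map to be injective, so its least singular value is at least $2^{-\mathrm{poly}}$. The parameters of all nearest points therefore lie in a box of radius $2^{\mathrm{poly}}$.

On this box, $\|f(\theta)-z\|^2$ is $2^{\mathrm{poly}}$-Lipschitz in $\theta$ and $z$. To achieve (7), it suffices to minimize a rational approximation of this function over a grid of mesh $2^{-\mathrm{poly}}$, using polynomially many bits of $\xi$. Binary search with an $\mathsf{NP}$ oracle does this in polynomial time.

If $\mathsf{NP}=\mathsf{RP}$, simulate the oracle with exponentially small total error, and always return a point of the box. Predictions on the box are bounded by $2^{\mathrm{poly}}$. Polynomially many repetitions therefore reduce the contribution of oracle errors to the expected distance below $\varepsilon/4$. ∎

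### A.5 Proof of Theorem 3

In parts (a) and (c), let $\psi(y)=\max\{0,1-\eta-\|y-t\|\}$ and $v=\mathbb E\,\psi(Y)$. The progress is at most $v+\eta$. We count the returned point as query $N+1$. Since progress is at most $1$, we may enlarge $c_\eta$ and assume that $\kappa$ is large.

**(a)** Use the lift of Appendix A.3 with $f(\theta)=\theta$, $R=1$, $\alpha=\eta/5$ and $(J-2)\alpha\ge2$. Every point of $f[C_3]$ is at distance at least $1-\eta$ from $t$, so $v(f[C_3])=0$. Choose $m$ with $2^m=\Omega_\eta(\sqrt\kappa)$ so that all lifted curves have distortion at most $\kappa$.

Draw the three positions independently and uniformly, and let $\bar v(C)$ be the average of $v(f[C])$. The run on $f[B_j]$ is independent of $r_j$. For each query $\theta$, the number $|\theta|/\alpha$ lies in at most one of the $2^m$ cells. With the same random coins, the runs on $f[B_j]$ and $f[H_j]$ therefore give the same prediction except with probability at most $p=(N+1)2^{-m}$. Hence

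$$|\bar v(B_j)-\bar v(H_j)|\le p.$$

Since $H_1$ is equivalent to $C_1=B_2$, and $H_2$ is equivalent to $H_3$,

$$\begin{aligned}
\bar v(C_0)&\le\bar v(H_1)+p\le\bar v(C_1)+\varepsilon+p\le\bar v(H_2)+\varepsilon+2p\\
&\le\bar v(H_3)+2\varepsilon+2p\le\bar v(C_3)+2\varepsilon+3p=2\varepsilon+3p.
\end{aligned}$$

**(b)** We approximate the Riemannian Euler step of size one. It travels arc length $\Lambda=|L'(0)|/\|f'(0)\|\le1$ in the descent direction, which we may take to be positive. If $\Lambda=0$, return $0$.

Let $S(a)=\int_0^a\|f'\|$ and $a_0=\Lambda\sqrt\kappa/\|f'(0)\|$, so that $\Lambda\le S(a_0)\le\kappa\Lambda$. We solve $S(a)=\Lambda$ by $\lceil\log_2(\kappa/\eta)\rceil$ bisections of $[0,a_0]$. The final interval has arc length at most $\eta\Lambda$.

At each bisection, estimate $S(a)$ from the speeds at independent uniform points of $[0,a]$. Each speed is at most $\sqrt\kappa$ times the mean. By the multiplicative Chernoff bound, $O(\eta^{-2}\sqrt\kappa\log(\kappa/\eta))$ samples per bisection make all estimates correct within a factor $1\pm\eta$, except with probability $\eta/\kappa$.

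When they are correct, the final left endpoint has $S\le\Lambda/(1-\eta)$, and the right endpoint has $S\ge\Lambda/(1+\eta)$. We return the left endpoint, which then satisfies $|S-\Lambda|\le2\eta\Lambda$. Otherwise its error is at most $\kappa\Lambda$.

The expected distance to the exactly invariant step is thus at most $3\eta$. On the line problem, that step reaches the label. Both claims follow.

**(c)** Fix an integer $K$. Let $\xi_0=0$, and let $\xi_1,\dots,\xi_K$ be independent and uniform on $\{4,8,\dots,4K\}$. Define

$$\lambda(s)=\sum_{i=1}^K(\xi_i-\xi_{i-1})\,\sigma(s-i),\qquad \omega(x)=\sigma\Big(\frac{x+1}{\eta}\Big)-\sigma\Big(\frac{x-1+\eta}{\eta}\Big).$$

The function $\omega$ takes values in $[0,1]$. It equals $1$ for $|x|\le1-\eta$ and $0$ for $|x|\ge1$. Consider the shears

$$P(s,x)=(s,\ x+\lambda(s)),\qquad Q(s,x)=(s-(K+2)\,\omega(x),\ x),$$

and set $\phi=P\circ Q\circ P^{-1}$. This is a network and a diffeomorphism, and it fixes $(0,1)$.

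Both $D\phi$ and its inverse have norm $O_\eta(K^3)$. We can therefore choose $K=\Omega_\eta(\kappa^{1/12})$ with $\kappa(\phi)\le\kappa$. The network $\theta\mapsto\phi(\theta+(0,1))$ is equivalent to $\theta\mapsto\theta+(0,1)$. We describe its queries by the argument $(s,x)$ of $\phi$ and use three facts.

1. If $|x-\lambda(s)|>1$, then $\phi$ is the identity near $(s,x)$.
2. If $s\le i+1$, then the value and all derivatives of $\phi$ at $(s,x)$ depend only on $\xi_1,\dots,\xi_i$. This holds because $Q$ never increases the first coordinate.
3. If $\|\phi(s,x)\|<1-\eta$, then $s>K+1$ and $|x-\lambda(s)|<1$. To see this, write $\phi(s,x)=(s',x')$. Then $\lambda(s')=0$, so $x-\lambda(s)=x'$ and $s=s'+K+2$.

We may assume $2(N+1)\le K$, since otherwise the bound is trivial. Simulate the optimizer by answering its $j$th query truthfully if $s\le2j+1$, and as the identity map otherwise. By fact 2, the $j$th simulated query depends only on the optimizer's coins and $\xi_1,\dots,\xi_{2j-2}$.

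If $s>2j+1$, then $\lambda(s)$ is a convex combination of at most two of the $\xi_i$ with $i\ge2j$. One of them has weight at least $1/2$. Conditioning on the other shows that $|x-\lambda(s)|\le1$ has probability at most $2/K$.

Except with probability $2(N+1)/K$, none of these events occurs. In that case the simulation is exact by fact 1, and $\psi(Y)=0$ by fact 3. So for some choice of the $\xi_i$, the network has $v\le2(N+1)/K$. By invariance, $v\le\varepsilon+2(N+1)/K$ for $f(\theta)=\theta+(0,1)$. ∎
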